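# How fast may the algebra change in secant $\mathscr L^k$QN methods?

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The secant $\mathscr L^k$QN method projects its Hessian approximation onto a matrix algebra, possibly different at each step, before applying the BFGS update. We ask what these changes can cost, for smooth strongly convex functions, real orthogonal transforms and Wolfe steps. For every $\tau\in(0,1]$ we construct a quadratic in four variables, starting data and algebras for which the method with exact line search has error asymptotic to $Ck^{-\tau}$. Each of these algebras contains a positive definite solution of the previous secant equation. The exponent has the order of the reciprocal of the condition number, which is the worst possible order. Consecutive algebras in the example differ by $O(k^{-1/2})$. This scale is critical: if they differ by $o(k^{-1/2})$, even only on a set of steps of positive lower density, then convergence is R-linear. We also prove R-linear convergence for the two-Householder algebras of Di Fiore, Fanelli and Zellini.

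KEY WORDS: unconstrained minimization; quasi-Newton methods; adaptive matrix algebras; rate of convergence

## 1. INTRODUCTION

This paper concerns the rate of convergence of the secant $\mathscr L^k$QN method ($\mathscr S\,\mathscr L^k$QN) of Di Fiore, Fanelli and Zellini [1, Section 6]. Given $f:\mathbb R^n\to\mathbb R$, a point $x_0$ and a positive definite (p.d.) matrix $B_0$, the method computes

$$x_{k+1}=x_k-\lambda_kB_k^{-1}g_k,\qquad A_k=\mathscr L^k_{B_k},\qquad B_{k+1}=\varphi(A_k,s_k,y_k). \tag{1}$$

Here $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, and

$$\varphi(A,s,y)=A-\frac{Ass^TA}{s^TAs}+\frac{yy^T}{y^Ts}$$

is the BFGS update. The algebra $\mathscr L^k=\operatorname{sd}U_k$ consists of the matrices diagonalized by $U_k$, which we take real orthogonal. If $U$ has columns $u_j$, the best least squares fit to $B$ in $\mathscr L=\operatorname{sd}U$ is $\mathscr L_B=\sum_j(u_j^TBu_j)u_ju_j^T$.

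In the earlier $\mathscr L$QN methods [2] the algebra is fixed. Reference [1] lets it vary in order to accelerate convergence, and selects it by the requirement

- $\mathscr L^k$ contains a p.d. matrix $X$ with $Xs_{k-1}=y_{k-1}$.

This is guaranteed by the sign condition

$$(U_k^Ts_{k-1})_j\,(U_k^Ty_{k-1})_j>0\quad\text{for all } j, \tag{2}$$

which is met in Reference [1] by an explicit product of two Householder matrices.

The non-secant variant, whose search direction is $-A_k^{-1}g_k$, converges on convex functions for any algebras [1], and its rate is known to be linear for a fixed algebra [2, 3]. The secant method is faster in experiments, but its published theory needs more. Cipolla, Di Fiore, Tudisco and Zellini [4], and then Cipolla, Di Fiore and Zellini [5, Theorem 1], prove $\liminf\|g_k\|=0$ on convex functions under the additional hypothesis

$$\frac{\|B_ks_k\|}{s_k^TB_ks_k}\le\frac{\|A_ks_k\|}{s_k^TA_ks_k}.$$

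They enforce it by new algebras for which the secant and non-secant directions coincide.

We ask a different question. *Can changing the algebra slow the secant method down, and how fast may the algebra change before this happens?* We measure the change, in the spectral norm, by

$$\delta_k=\min\{\|U_k-U_{k-1}\Pi\|:\ \Pi\text{ a signed permutation matrix}\}.$$

For $C^2$ strongly convex functions with bounded Hessian and condition number $\kappa$, and for Wolfe steps, the answer has three parts.

1. Linear convergence can be lost. For a suitable quadratic, starting data and algebras, exact line search gives $f(x_k)-\min f\sim Ck^{-\tau}$ with $\tau\asymp1/\kappa$, although (2) holds and $\delta_k=O(k^{-1/2})$. No choice of algebras gives an exponent of smaller order.
2. Convergence is R-linear if $\sqrt k\,\delta_k$ is sufficiently small on a set of steps of positive lower density. The changes at the remaining steps are arbitrary.
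3. Convergence is R-linear for the explicit Householder algebras of Reference [1], including the procedure recommended there for large problems.

Our trace and determinant estimates follow Powell [6] and Byrd and Nocedal [7], as do those of References [2, 5]. The example is related in spirit to Powell's observation that DFP can be slow to correct a large eigenvalue [8]. Here, however, the update is BFGS, and the projection makes the eigenvalue grow without bound. Linear convergence is proved by following the gap between $f$ and a Moreau envelope [9] whose metric is a small multiple of $A_k$.

Section 2 collects the estimates valid for all algebras. Section 3 contains the slow example, and Section 4 the criterion for linear convergence. In Section 5 the criterion is applied to the Householder algebras.

## 2. ESTIMATES FOR ARBITRARY ALGEBRAS

Throughout the paper, $f\in C^2(\mathbb R^n)$ satisfies $mI\preceq\nabla^2f\preceq MI$ with $m>0$, and $\kappa=M/m$. The step lengths satisfy the Wolfe conditions (called Armijo–Goldstein in Reference [1])

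$$f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge c_2\,g_k^Ts_k,\qquad 0<c_1<c_2<1. \tag{3}$$

We consider runs in which no $g_k$ vanishes, and write

$$F_k=f(x_k)-\min f,\qquad D_k=F_k-F_{k+1},\qquad \sigma_k=\|s_k\|.$$

Dividing $f$ and $B_0$ by $M$ does not alter the iterates. In this section and in Section 4 we therefore take $M=1$ and $m=1/\kappa$. Then

$$m\sigma_k^2\le y_k^Ts_k\le\sigma_k^2,\qquad \|y_k\|^2\le y_k^Ts_k,\qquad \|g_k\|^2\ge2mF_k. \tag{4}$$

Strong convexity and (3) give

$$-g_k^Ts_k\ge\tfrac m2\sigma_k^2,\qquad D_k\ge\tfrac{c_1m}2\sigma_k^2,\qquad D_k\ge c_1\lambda_kg_k^TB_k^{-1}g_k\ge\frac{2c_1m\lambda_k}{\operatorname{tr}B_k}F_k. \tag{5}$$

**Lemma 2.1**

Let $B$ be p.d., $A=\mathscr L_B$ and $\Delta=\ln\det A-\ln\det B$. Then $\operatorname{tr}A=\operatorname{tr}B$, $\Delta\ge0$, and

$$e^{-1-\Delta}A\preceq B\preceq e^{\sqrt{2\Delta}}A.$$

*Proof*

The equality of the traces is clear. In the basis $U$, the matrix $A^{-1/2}BA^{-1/2}$ has unit diagonal. Its eigenvalues $e^{t_i}$ therefore have sum $n$, and $\Delta=\sum_i(e^{t_i}-1-t_i)$. Each term is non-negative, is at least $-1-t_i$, and is at least $t_i^2/2$ if $t_i\ge0$. Hence $-1-\Delta\le t_i\le\sqrt{2\Delta}$. □

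Set $T=\operatorname{tr}B_0$ and

$$q_k=\frac{s_k^TA_ks_k}{\sigma_k^2},\qquad r_k=\frac{\|A_ks_k\|^2}{s_k^TA_ks_k},\qquad \Delta_k=\ln\frac{\det A_k}{\det B_k},\qquad \bar\lambda=\frac{1-c_2}{e}.$$

By the Cauchy–Schwarz inequality $q_k\le r_k$, so $\|A_ks_k\|\le r_k\sigma_k$. Given $K\ge1$, we call the index $k$ *$K$-regular* if $\Delta_k+r_k-\ln q_k\le K$.

**Lemma 2.2**

For any algebras and all $N\ge1$ the following hold, with $C_0$ depending only on $n$ and $B_0$.

(i) $\operatorname{tr}B_N+\sum_{k<N}r_k\le T+N$.

(ii) $\sum_{k<N}\ln(\lambda_k/\bar\lambda)\ge-C_0\ln(N+1)$.

(iii) At most $(1+\ln\kappa)N/K+o(N)$ indices $k<N$ are not $K$-regular.

(iv) If $k$ is $K$-regular, then $\Delta_k\le K$, $r_k\le2K$, $q_k\ge e^{-K}$ and $\lambda_k\ge\bar\lambda e^{-K}$.

*Proof*

The trace and determinant formulas for $\varphi$ yield

$$\operatorname{tr}B_{k+1}=\operatorname{tr}B_k-r_k+\frac{\|y_k\|^2}{y_k^Ts_k},\qquad \ln\frac{\det B_{k+1}}{\det B_k}=\Delta_k+\ln\frac{y_k^Ts_k}{s_k^TA_ks_k}.$$

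The first identity and (4) prove (i). Thus $\det B_N\le(T+N)^n$, and

$$\sum_{k<N}\Big(\Delta_k+\ln\frac{y_k^Ts_k}{s_k^TA_ks_k}\Big)\le C_0\ln(N+1). \tag{6}$$

By (3) and Lemma 2.1,

$$\lambda_k=\frac{s_k^TB_ks_k}{-g_k^Ts_k}\ge(1-c_2)\frac{s_k^TB_ks_k}{y_k^Ts_k}\ge\bar\lambda e^{-\Delta_k}\frac{s_k^TA_ks_k}{y_k^Ts_k}. \tag{7}$$

Together with (6), this proves (ii). From (i), (4) and (6) we get

$$\sum_{k<N}(\Delta_k+r_k-\ln q_k)\le(1+\ln\kappa)N+o(N).$$

Since $r_k-\ln q_k\ge r_k-\ln r_k\ge r_k/2$, all terms are positive. This proves (iii) and the first three bounds in (iv). The last bound follows from (7) and (4), which give $\lambda_k\ge\bar\lambda e^{-\Delta_k}q_k$. □

The next estimate serves to show that the example of Section 3 is extremal.

**Proposition 2.3**

For any algebras, $F_N=O(N^{-\alpha})$, where $\alpha=2c_1(1-c_2)/(e\kappa)$.

*Proof*

Put $\ell_k=\ln(\lambda_k/\bar\lambda)$. By (5), Lemma 2.2(i) and $e^\ell\ge1+\ell$,

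$$\ln\frac{F_0}{F_N}\ge\sum_{k<N}\frac{D_k}{F_k}\ge\alpha\sum_{k<N}\frac{1+\ell_k}{T+k}.$$

With $S_j=\sum_{k<j}\ell_k$, summation by parts gives

$$\sum_{k<N}\frac{\ell_k}{T+k}=\frac{S_N}{T+N-1}+\sum_{j=1}^{N-1}\frac{S_j}{(T+j-1)(T+j)}.$$

By Lemma 2.2(ii) this is bounded below, uniformly in $N$. Hence $\ln(F_0/F_N)\ge\alpha\ln N-O(1)$. □

## 3. SLOW $\mathscr L^k$QN METHODS

Fix $0<\tau\le1$ and consider, for $x=(\xi_0,\xi_1,\xi_2,\xi_3)^T$, the quadratic

$$f(x)=\tfrac12\big[\tau\xi_0^2+(\xi_1+\xi_0)^2+(\xi_2+4\xi_0)^2+(\xi_3+5\xi_0)^2\big]=\tfrac12x^TGx. \tag{8}$$

With $v=(1,0,0,0)^T$ and $h=(0,1,4,5)^T$ we have

$$G=I+vh^T+hv^T+(41+\tau)vv^T,\qquad \|h\|^2=42,\qquad v^TG^{-1}v=1/\tau.$$

The eigenvalues of $G$ are $1$, $1$ and the roots of $t^2-(43+\tau)t+\tau$. The larger root lies in $[43,44]$, so

$$43^2/\kappa\le\tau\le44^2/\kappa. \tag{9}$$

On a quadratic, exact line search satisfies (3) whenever $c_1\le1/2$.

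**Theorem 3.1**

For the function (8) there exist $x_0$, a p.d. matrix $B_0$ and orthogonal matrices $U_k$ such that method (1) with exact line search has the following properties:

(i) the sign condition (2) holds for every $k\ge1$;

(ii) $\delta_k=O(k^{-1/2})$;

(iii) $k^\tau f(x_k)$ tends to a finite positive limit.

By (9) and Proposition 2.3, for fixed $c_1\le1/2$ and $c_2$ the worst-case exponent has exact order $1/\kappa$ as $\kappa\to\infty$.

In the construction, $B_k$ has one large eigenvalue, and the gradient is almost parallel to its eigenvector. An ordinary BFGS update would remove a fixed fraction of this eigenvalue. The projection first turns the eigenvector slightly, making it orthogonal to the step, and the eigenvalue survives.

To make this precise, call a pair $(x,B)$, with $B$ p.d., an *$\varepsilon$-state* if there are an orthogonal matrix $P=(p_0,p_1,p_2,p_3)$ and numbers $z_0,z_2,z_3$ such that:

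(a) $Gx=\mu(p_0+\varepsilon p_2)$ for some $\mu>0$;

(b) $Bp_1=Gp_1$ and $\|B-\bar B\|<\varepsilon^4$, where

$$\bar B=z_0p_0p_0^T+z_2p_2p_2^T+z_3p_3p_3^T+\frac{Gp_1p_1^TG}{p_1^TGp_1};$$

(c) $|z_0-\varepsilon^{-2}|<50$, $|z_2-2|<0.2$ and $|z_3-1|<0.1$;

(d) $v^Tp_0>0$, and the numbers $\zeta_j=v^Tp_j/\varepsilon$ satisfy $|\zeta_1|<5$, $-6<\zeta_2<2$ and $|\zeta_3|<6$.

The vector $p_1$ will be the direction of the previous step. The proof of Theorem 3.1 rests on the following description of one iteration. In it, $\bar\varepsilon$ and the constants in $O(\cdot)$ depend only on $\tau$.

**Lemma 3.2**

There is $\bar\varepsilon>0$ with the following property. Let $(x,B)$ be an $\varepsilon$-state with $0<\varepsilon\le\bar\varepsilon$. Let $x^+=x+s$ be obtained by exact line search along $-B^{-1}Gx$, and put $\varepsilon_+=z_0^{-1/2}$. Then there is an orthogonal $U$ such that

$$(U^Tp_1)_j\,(U^TGp_1)_j>0\quad\text{for all }j \tag{10}$$

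and such that $x^+$ and $B^+=\varphi((\operatorname{sd}U)_B,s,Gs)$ form an $\varepsilon_+$-state. The data of this state satisfy $p_1^+=s/\|s\|$, $\|U-P^+\|<\varepsilon$, and

$$P^+=(p_0,\,-p_2,\,\pm p_3,\,p_1)+O(\varepsilon), \tag{11}$$

$$z_0^+=z_0+(h^Tp_1)^2-z_2^2-1+O(\varepsilon),\qquad z_2^+=z_3+1+O(\varepsilon),\qquad z_3^+=1+O(\varepsilon). \tag{12}$$

Moreover,

$$f(x^+)/f(x)=1-\tau(z_2+1)^2\varepsilon^2+O(\varepsilon^3). \tag{13}$$

*Proof*

By (d), $p_0=v+O(\varepsilon)$ and $v^Tp_0=1+O(\varepsilon^2)$. The form of $G$ then gives

$$Gp_j=p_j+(h^Tp_j)p_0+O(\varepsilon),\qquad j=1,2,3. \tag{14}$$

*The step.* Let $g=Gx$ and $V=I-Gp_1p_1^T/(p_1^TGp_1)$. The inverse BFGS formula reads

$$\bar B^{-1}=V^T\Big(\frac{p_0p_0^T}{z_0}+\frac{p_2p_2^T}{z_2}+\frac{p_3p_3^T}{z_3}\Big)V+\frac{p_1p_1^T}{p_1^TGp_1}.$$

Thus $\bar B^{-1}=O(1)$ and $B^{-1}=\bar B^{-1}+O(\varepsilon^4)$. Since $p_1^Tg=0$ and $1/z_0=\varepsilon^2+O(\varepsilon^4)$,

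$$B^{-1}g=\frac{\mu\varepsilon}{z_2}\big[V^T(p_2+z_2\varepsilon p_0)+O(\varepsilon^3)\big].$$

By (14), $p_1^TG(p_2+z_2\varepsilon p_0)=O(\varepsilon)$. Hence, for some $\omega=O(\varepsilon)$,

$$u_1:=s/\|s\|=-p_2-z_2\varepsilon p_0+\omega p_1+O(\varepsilon^2). \tag{15}$$

Exact line search gives

$$\|s\|=\frac{-g^Tu_1}{u_1^TGu_1}=\mu\varepsilon\,(z_2+1+O(\varepsilon)).$$

Now (13) follows from

$$f(x)-f(x^+)=\tfrac12s^TGs=\tfrac12\|s\|^2(1+O(\varepsilon)),\qquad f(x)=\tfrac12g^TG^{-1}g=\frac{\mu^2}{2\tau}(1+O(\varepsilon)).$$

By (14) and (15), the new gradient is

$$g^+=g+Gs=\mu\big[(1+O(\varepsilon))p_0-z_2\varepsilon p_2+O(\varepsilon^2)\big].$$

Therefore

$$w:=g^+/\|g^+\|=p_0-z_2\varepsilon p_2+O(\varepsilon^2). \tag{16}$$

We also have three exact relations:

$$w^Tu_1=0,\qquad u_1^TGp_1=0,\qquad w^Tp_1=0. \tag{17}$$

The first expresses the exact line search. The second holds because $s^TGp_1=s^TBp_1$ is a multiple of $g^Tp_1=0$. The third follows from the second and $g^+=g+Gs$.

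*The new basis.* Let $u_3$ be the normalization of $p_1-(u_1^Tp_1)u_1$. Then

$$u_3=p_1+\omega p_2+O(\varepsilon^2). \tag{18}$$

By (17) the vectors $w,u_1,u_3$ are orthonormal, and their components along $p_3$ are $O(\varepsilon^2)$. The two unit vectors orthogonal to them thus have the form $t=\chi p_3+O(\varepsilon^2)$ with $\chi=\pm1$. Choose $t$ so that $\chi\zeta_3=-|\zeta_3|$. Noting that $\varepsilon_+=\varepsilon+O(\varepsilon^3)$, define

$$\begin{aligned}u_0&=\frac{w-\varepsilon_+t}{\sqrt{1+\varepsilon_+^2}}=p_0-z_2\varepsilon p_2-\chi\varepsilon p_3+O(\varepsilon^2),\\ u_2&=\frac{t+\varepsilon_+w}{\sqrt{1+\varepsilon_+^2}}=\chi p_3+\varepsilon p_0+O(\varepsilon^2).\end{aligned} \tag{19}$$

Set $P^+=(u_0,u_1,u_2,u_3)$ and $z_j^+=u_j^TBu_j$. Then $P^+$ is orthogonal and (11) holds. The new data satisfy (a), because $u_0+\varepsilon_+u_2$ is a positive multiple of $w$.

*Conditions (c) and (d).* By (18) and (19),

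$$(u_0^Tp_0)^2=1-\sum_{j\ge1}(u_0^Tp_j)^2=1-(z_2^2+1)\varepsilon^2+O(\varepsilon^3),$$

while $(u_2^Tp_0)^2=\varepsilon^2+O(\varepsilon^3)$ and $(u_3^Tp_0)^2=O(\varepsilon^4)$. By (14), the numbers $u_0^TGp_1$, $u_2^TGp_1$, $u_3^TGp_1$ equal $h^Tp_1$, $0$, $1$ respectively, up to $O(\varepsilon)$. Substitution in (b) proves (12).

For small $\bar\varepsilon$, (12) implies (c) for the new data. In particular,

$$|z_0^+-\varepsilon_+^{-2}|=|z_0^+-z_0|\le42+O(\varepsilon).$$

Taking inner products of (15), (18) and (19) with $v$, we find $v^Tu_0>0$ and

$$\zeta_1^+=-\zeta_2-z_2+O(\varepsilon),\qquad \zeta_2^+=1-|\zeta_3|+O(\varepsilon),\qquad \zeta_3^+=\zeta_1+O(\varepsilon).$$

The leading terms lie in $[-4.2,4.2]$, $[-5,1]$ and $[-5,5]$ respectively. So (d) holds for small $\bar\varepsilon$.

*The algebra.* For every orthogonal $U$, the matrix $B^+$ is p.d. and $B^+u_1=Gu_1$. For $U=P^+$, the step $s$ is an eigenvector of $(\operatorname{sd}U)_B=\sum_jz_j^+u_ju_j^T$. In that case $B^+$ is exactly the matrix $\bar B$ built from the new data. By continuity, (b) holds for all $U$ sufficiently near $P^+$.

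It remains to obtain (10) by an arbitrarily small change of $P^+$. Put $a_j=u_j^Tp_1$ and $b_j=u_j^TGp_1$. Since $p_1\in\operatorname{span}(u_1,u_3)$, we have $a_0=a_2=0$. Also $b_1=0$ by (17). Therefore $a_3b_3=p_1^TGp_1>0$.

For $j\in\{0,1,2\}$, rotate the pair $u_j,u_3$ so that $u_j$ becomes $u_j\cos\psi+u_3\sin\psi$. The product $a_jb_j=0$ becomes

$$(a_jb_3+a_3b_j)\sin\psi\cos\psi+a_3b_3\sin^2\psi.$$

This is positive for all small $\psi\ne0$ of a suitable sign, and the product with index 3 stays positive. Performing the three rotations in succession gives the required $U$. □

*Proof of Theorem 3.1*

Start from the $\varepsilon_0$-state with

$$P=I,\qquad (z_0,z_2,z_3)=(\varepsilon_0^{-2},2,1),\qquad B_0=\bar B,\qquad Gx_0=(1,0,\varepsilon_0,0)^T.$$

Apply Lemma 3.2 repeatedly, as long as the current parameter $\varepsilon_k$ is at most $\bar\varepsilon$. Let $P_k$ and $Z_k$ denote $P$ and $z_0$ in the $k$th state. Then $\varepsilon_{k+1}=Z_k^{-1/2}=\varepsilon_k+O(\varepsilon_k^3)$.

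By (11), the vectors $p_1$ of the states $k,k+1,k+2$ agree, up to signs and $O(\varepsilon_k)$, with the last three columns of $P_k$. Since $h^Tp_0=O(\varepsilon_k)$, the three values of $(h^Tp_1)^2$ have sum $42+O(\varepsilon_k)$. Furthermore $z_2^2+1<5.84$. After decreasing $\bar\varepsilon$, we obtain from (12)

$$Z_{k+1}\ge Z_k-6,\qquad Z_{k+3}\ge Z_k+20.$$

Choose $Z_0=\varepsilon_0^{-2}\ge\bar\varepsilon^{-2}+12$. By induction $Z_k\ge Z_0-12+20\lfloor k/3\rfloor$. The construction therefore continues for all $k$, and $\varepsilon_k=O(k^{-1/2})$.

For $k\ge1$ the $k$th state has $p_1=s_{k-1}/\|s_{k-1}\|$, so (10) is (2). This proves (i). Assertion (ii) follows from (11) and $\|U_k-P_{k+1}\|<\varepsilon_k$.

Finally, (12) gives $z_3=1+O(k^{-1/2})$ and then $z_2=2+O(k^{-1/2})$ in the $k$th state. Consequently $Z_{k+3}=Z_k+42-15+O(k^{-1/2})$, and $Z_k=9k+O(\sqrt k)$. By (13),

$$\frac{f(x_{k+1})}{f(x_k)}=1-\frac\tau k+O(k^{-3/2}).$$

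All the values $f(x_k)$ are positive by (a). Summing logarithms proves (iii). □

Two features of the example are worth noting. First, the projections are accurate in the relative sense. Indeed $B_k=Z_kp_0p_0^T+O(1)$, and a column of $U_k$ equals $p_0+O(\varepsilon_k)$, so $\|B_k-A_k\|_F/\|B_k\|_F=O(k^{-1/2})$.

Second, the non-secant method cannot behave in this way. The proofs of Lemma 2.2(iii) and of the bounds on $q_k$ and $r_k$ do not use the form of the search direction. For the non-secant direction, the squared cosine of the angle between $s_k$ and $-g_k$ is $q_k/r_k$, which is bounded below at regular indices. The argument of Reference [7] then gives a linear rate for any algebras.

## 4. LINEARLY CONVERGENT $\mathscr L^k$QN METHODS

We return to the general setting of Section 2. For $\beta>0$, call the index $k\ge1$ *$\beta$-flat* if

$$|(U_k^Ts_{k-1})_j|\ge\beta\,\|s_{k-1}\|\quad\text{for all } j.$$

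The lower density of a set $J$ of indices is $\liminf_N\#\{k\in J:k<N\}/N$.

**Theorem 4.1**

Let $\theta,\beta\in(0,1]$. There are $\delta_*>0$ and $\rho<1$, depending only on $\theta,\beta,\kappa,c_1,c_2$, with the following property. Suppose that, in a run of (1) under the assumptions of Section 2, the set

$$J=\{k\ge1:\ \sqrt k\,\delta_k\le\delta_*\ \text{ or }\ k\text{ is }\beta\text{-flat}\}$$

has lower density at least $\theta$. Then $\limsup_kF_k^{1/k}\le\rho$.

The proof replaces $F_k$ by a quantity which discounts the directions where $A_k$ is large. For a parameter $\eta\in(0,1]$, to be fixed later, and a p.d. matrix $A$, define

$$E(x,A)=\max_w\Big\{f(x)-f(x+w)-\frac{m\eta}2w^TAw\Big\},\qquad |g|_A^2=g^T(I+\eta A)^{-1}g.$$

Write $E_k=E(x_k,A_k)$ and $E_k'=E(x_{k+1},A_k)$. We shall show that changes of the matrix increase $\ln E_k$ by only $O(\sqrt\eta)$ per step on average. On the other hand, most steps in $J$ decrease it by an amount independent of $\eta$.

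**Lemma 4.2**

Let $g=\nabla f(x)$.

(i) $\frac12|g|_A^2\le E(x,A)\le\frac\kappa2|g|_A^2$ and $E(x,A)\le f(x)-\min f$. The maximizer $w$ satisfies $\|w\|\le\kappa|g|_A$.

(ii) If $A'$ is p.d. and $I+\eta A'\succeq\nu(I+\eta A)$ with $0<\nu\le1$, then $E(x,A')\le E(x,A)/\nu$.

*Proof*

The function being maximized vanishes at $0$ and has gradient $-g$ there. The negative of its Hessian lies between $m(I+\eta A)$ and $I+\eta A$. This gives the two-sided bound. By strong concavity, the maximizer satisfies $\frac m2\|w\|^2\le E(x,A)$, whence $\|w\|\le\kappa|g|_A$. The bound by $f(x)-\min f$ is immediate.

For (ii), put $\phi(w)=f(x)-f(x+w)+\frac m2\|w\|^2$. This function is concave and vanishes at $0$, so $\phi(\nu w)\ge\nu\phi(w)$. If $w$ is the maximizer for $A'$, then

$$E(x,A)\ge\phi(\nu w)-\frac{m\nu^2}2w^T(I+\eta A)w\ge\nu\Big[\phi(w)-\frac m2w^T(I+\eta A')w\Big]=\nu E(x,A').\qquad\square$$

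**Lemma 4.3**

For any algebras, $\sum_{k<N}\ln(E_{k+1}/E_k')\le3\sqrt\eta\,N+o(N)$.

*Proof*

Let $a=A_ks_k/\sqrt{s_k^TA_ks_k}$. Then $aa^T\preceq r_kI$ and $aa^T\preceq A_k$. A convex combination of these two inequalities gives $aa^T\preceq\frac{r_k}{1+\eta r_k}(I+\eta A_k)$. Therefore

$$I+\eta B_{k+1}\succeq I+\eta A_k-\eta aa^T\succeq\frac{I+\eta A_k}{1+\eta r_k}. \tag{20}$$

The middle matrix differs from $I+\eta A_k$ by a matrix of rank one. Only one of its eigenvalues relative to $I+\eta A_k$ differs from $1$, so

$$\det(I+\eta B_{k+1})\ge\frac{\det(I+\eta A_k)}{1+\eta r_k}.$$

The matrix $I+\eta A_k$ is the best least squares fit to $I+\eta B_k$ in $\mathscr L^k$. Hence

$$\Gamma_k:=\ln\det(I+\eta A_k)-\ln\det(I+\eta B_k)\ge0.$$

Telescoping and using Lemma 2.2(i), we obtain

$$\sum_{k\le N}\Gamma_k\le\ln\det(I+\eta B_{N+1})+\eta\sum_{k\le N}r_k\le\eta N+o(N).$$

By Lemma 2.1, $I+\eta A_{k+1}\succeq e^{-\sqrt{2\Gamma_{k+1}}}(I+\eta B_{k+1})$. Together with (20) and Lemma 4.2(ii), this gives

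$$\ln(E_{k+1}/E_k')\le\eta r_k+\sqrt{2\Gamma_{k+1}}.$$

By the Cauchy–Schwarz inequality, the sum over $k<N$ is at most $(\eta+\sqrt{2\eta})N+o(N)$. □

**Lemma 4.4**

For any algebras and every $k$,

$$\ln\frac{E_k'}{E_k}\le17\kappa^2\eta r_k-e^{-17\kappa^2\eta r_k}\,\frac{D_k}{E_k}.$$

*Proof*

Put $t=\eta r_k$ and $R=\sqrt{2E_k(1+t)}$. By (5), the Cauchy–Schwarz inequality and Lemma 4.2(i),

$$\sigma_k\le2\kappa\,\frac{-g_k^Ts_k}{\sigma_k}\le2\kappa\,|g_k|_{A_k}\sqrt{1+\eta q_k}\le2\kappa R.$$

Since $\|y_k\|\le\sigma_k$, it follows that $|g_{k+1}|_{A_k}\le3\kappa R$. The maximizer $w$ defining $E_k'$ thus satisfies $\|w\|\le3\kappa^2R$.

Use $w+s_k$ as a trial vector in the definition of $E_k$. Since $\|A_ks_k\|\le r_k\sigma_k$,

$$E_k\ge D_k+E_k'-m\eta\,(w+\tfrac12s_k)^TA_ks_k\ge D_k+E_k'-8\kappa^2tR^2.$$

Hence

$$\frac{E_k'}{E_k}\le1+16\kappa^2t(1+t)-\frac{D_k}{E_k}\le e^{17\kappa^2t}-\frac{D_k}{E_k}.$$

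The assertion follows from $\ln(a-b)\le\ln a-b/a$ for $a>b\ge0$. □

The hypotheses on the algebras enter only in the next lemma.

**Lemma 4.5**

Let $K\ge1$ and $2K\eta\le1$. Suppose that $k\ge T$, that $k-1$ and $k$ are $K$-regular, and that either $2k\delta_k^2\le\eta$ or $k$ is $\beta$-flat. Then $D_k\ge\gamma E_k$, where $\gamma>0$ depends only on $K,\beta,\kappa,c_1,c_2$. In particular, $\gamma$ does not depend on $\eta$.

*Proof*

Suppose first that $k$ is $\beta$-flat, and put $p=s_{k-1}/\sigma_{k-1}$. By Lemma 2.1, the secant equation $B_ks_{k-1}=y_{k-1}$ and (4),

$$\beta^2\operatorname{tr}B_k=\beta^2\operatorname{tr}A_k\le p^TA_kp\le e^{1+K}p^TB_kp\le e^{1+K}.$$

The claim follows from the last inequality in (5), since $\lambda_k\ge\bar\lambda e^{-K}$ and $F_k\ge E_k$.

Suppose now that $2k\delta_k^2\le\eta$. Order the columns and choose their signs so that $\|U_k-U_{k-1}\|=\delta_k\le1$. Write $A_{k-1}=U_{k-1}d(z)U_{k-1}^T$ and $A_k=U_kd(z')U_k^T$, where $d(z)$ is the diagonal matrix with diagonal $z$. By (4) and $r_{k-1}\le2K$,

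$$-2KI\preceq B_k-A_{k-1}\preceq I. \tag{21}$$

Corresponding columns of $U_k$ and $U_{k-1}$ have inner product at least $1-\delta_k^2/2\ge1/2$. So (21) implies $z_j'\ge z_j/4-2K$. Consequently

$$\|d(z)U_k^Ts_k\|\le4\|A_ks_k\|+8K\sigma_k\le16K\sigma_k.$$

Put $w=U_{k-1}(U_{k-1}-U_k)^Ts_k$, so that $\|w\|\le\delta_k\sigma_k$. Then

$$-\lambda_kg_k=B_ks_k=(B_k-A_{k-1})s_k+U_{k-1}d(z)U_k^Ts_k+A_{k-1}w.$$

The first two terms have Euclidean norms at most $2K\sigma_k$ and $16K\sigma_k$. For the third, $\operatorname{tr}A_{k-1}\le T+k\le2k$ gives

$$|A_{k-1}w|^2_{A_{k-1}}\le\frac{w^TA_{k-1}w}\eta\le\frac{2k\delta_k^2}\eta\,\sigma_k^2\le\sigma_k^2.$$

Thus $\lambda_k|g_k|_{A_{k-1}}\le19K\sigma_k$. Moreover, by (21) and Lemma 2.1,

$$I+\eta A_{k-1}\preceq2I+\eta B_k\preceq e^{\sqrt{2K}}(I+\eta A_k).$$

Lemma 4.2(i) now yields

$$E_k\le\frac\kappa2\,e^{\sqrt{2K}}\Big(\frac{19K}{\lambda_k}\Big)^2\sigma_k^2.$$

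The claim follows from $\lambda_k\ge\bar\lambda e^{-K}$ and $D_k\ge c_1m\sigma_k^2/2$. □

*Proof of Theorem 4.1*

Take $K=8(1+\ln\kappa)/\theta$, and let $\gamma$ be given by Lemma 4.5. Choose $\eta>0$ so small that

$$34\kappa^2K\eta\le1,\qquad 17\kappa^2\eta+3\sqrt\eta\le\frac{\gamma\theta}{4e},$$

and set $\delta_*=\sqrt{\eta/2}$.

By Lemma 2.2(iii), there are at most $\theta N/4+o(N)$ indices $k<N$ for which $k$ or $k-1$ is not $K$-regular. For large $N$, therefore, at least $\theta N/2$ indices $k<N$ satisfy the hypotheses of Lemma 4.5. At each of them $17\kappa^2\eta r_k\le1$, so the term subtracted in Lemma 4.4 is at least $\gamma/e$. At all other indices that term is non-negative.

Adding the estimates of Lemmas 4.3 and 4.4 and using Lemma 2.2(i), we get

$$\ln\frac{E_N}{E_0}\le\Big(17\kappa^2\eta+3\sqrt\eta-\frac{\gamma\theta}{2e}\Big)N+o(N)\le-\frac{\gamma\theta}{4e}N+o(N).$$

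Finally, by (4) and Lemmas 2.2(i) and 4.2(i),

$$F_N\le\frac\kappa2\|g_N\|^2\le\kappa(1+T+N)E_N.$$

The theorem holds with $\rho=\exp(-\gamma\theta/(4e))$. □

**Corollary 4.6**

Under the assumptions of Section 2, $F_k$ tends to zero R-linearly in each of the following cases:

(i) $\delta_k=o(k^{-1/2})$ along a set of indices of positive lower density;

(ii) $\sum_k\delta_k^2<\infty$.

For $c_1\le1/2$, neither can $o$ be replaced by $O$ in (i), nor can the exponent 2 be replaced by a larger one in (ii), even if (2) is imposed.

*Proof*

Case (i) is immediate from Theorem 4.1. In case (ii), Kronecker's lemma gives $\frac1N\sum_{k\le N}k\delta_k^2\to0$. Hence the set where $\sqrt k\,\delta_k>\delta_*$ has density zero, and Theorem 4.1 applies with $\theta=1$. The last assertion follows from Theorem 3.1. □

## 5. HOUSEHOLDER $\mathscr L^k$QN METHODS

Let $n\ge2$, and let $a$ be the cosine of the angle between $s_{k-1}$ and $y_{k-1}$. Lemma 5.2 and the proof of Theorem 5.1 in Reference [1] provide a product $U_k$ of two Householder matrices which satisfies (2) and for which

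$$U_k^Ts_{k-1}\text{ is a positive multiple of }(b,\dots,b,1)^T,\qquad b=\frac a{1+\sqrt{1-a^2(n-1)+a(n-2)}}. \tag{22}$$

Section 6 of that paper uses these matrices in two ways. In the first, the algebra is recomputed at every step. In the second, intended for large $n$, the current algebra is kept as long as it satisfies (2), and is recomputed otherwise.

**Corollary 5.1**

Under the assumptions of Section 2, suppose that for each $k\ge1$ either $\mathscr L^k=\mathscr L^{k-1}$ or $U_k$ satisfies (22). Then $\limsup_kF_k^{1/k}\le\rho<1$, where $\rho$ depends only on $n,\kappa,c_1,c_2$. In particular, both Householder versions of $\mathscr S\,\mathscr L^k$QN converge R-linearly from every $x_0$ and every p.d. $B_0$.

*Proof*

By (4), $\kappa^{-1/2}\le a\le1$. The radicand in (22) is at most $n$, so $1/(2\sqrt{n\kappa})\le b\le1$. Every index at which (22) holds is therefore $\beta$-flat with $\beta=1/(2n\sqrt\kappa)$. At every other index $\delta_k=0$. Theorem 4.1 applies with $\theta=1$. □

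The sign condition (2), for which these Householder matrices were designed, plays no part in this proof, and by Theorem 3.1 it would not suffice. The rate comes from the lower bound on the entries of the auxiliary vector in (22).
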